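# The cost of ignoring time order in nonparametric regression under strong dependence and infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a regression whose errors form a linear process with symmetric innovations, tails $O(x^{-\alpha})$ and unknown coefficients $O(j^{-\beta})$, where $\beta>1$ and $1<\alpha\beta<2$. Local M-estimators computed from a window of $N$ observations have stochastic error of order $N^{-d}$, $d=1-1/(\alpha\beta)$. We show that this is the minimax rate among all estimators that see only the order statistics of the window, or of a fixed number of bins in it. If the characteristic function of the innovations is at least $\exp\{-L(|t|^\alpha+|t|^\gamma)\}$, $\gamma\ge\alpha$, this minimax rate improves by exactly the factor $(\log N)^{(\beta-1)/(\beta\gamma)}$, and a cosine loss attains it. For estimators that use the time order within the window, the optimal exponent is $\min(\beta d,1/2)$. Iterated trimmed means come arbitrarily close to it.

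**Keywords** Heavy tails · Long memory · M-estimation · Minimax lower bound · Order statistics

## 1 Introduction

Let $\xi_j$, $j\in\mathbf Z$, be independent copies of a symmetric random variable with tails of order $x^{-\alpha}$, $0<\alpha<2$. Suppose that we observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad \varepsilon_i=\sum_{j\ge0}a_j\xi_{i-j},\qquad x_i=i/n,\quad 1\le i\le n, \tag{1}$$

where $a_j$ is of order $j^{-\beta}$ and $\alpha\beta>1$. The smooth function $m$ is to be estimated at $x_0$ from the $N\approx2nh$ observations within distance $h$. For long-memory errors with finite variance, linear smoothers have the optimal rate: see Hall and Hart (1990) and Feng and Beran (2013). For infinite variance, Peng and Yao (2004) analysed local least absolute deviations, and Chan and Zhang (2009) treated local linear M-estimators with convex loss and bounded score. The bias is of order $h^2$. Up to slowly varying factors, the stochastic error is of order $N^{-1/2}$ when $\beta>2/\alpha$. For $\alpha>1$ it is of order $N^{-(\beta-1/\alpha)}$ when $\beta<1$, and of order

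$$N^{-d},\qquad d=1-\frac1{\alpha\beta},$$

when $1<\beta<2/\alpha$. The exponent $d$ comes from the limit theorem of Surgailis (2002) for the empirical process. Honda (2009) obtained it for $\alpha<1$, and Honda (2013) studied random designs. Liu et al. (2024) allowed general regularly varying tails and coefficients, and Xiong et al. (2025) treated the boundary cases.

These are limit theorems for fixed functionals. They do not say whether $d$ can be improved by a non-convex loss, by a loss that depends on $N$ or on the data, or by any other use of the empirical distribution. An improvement is plausible. Under symmetry every bounded odd score gives an estimating equation, while the limit of the empirical process involves only two stable variables. We know of no published lower bound for this question.

Here we determine the minimax rate over all estimators that ignore the time order within the window, when the coefficients are unknown. It is $h^2+N^{-d}$, so Huber's estimator is optimal. Under a lower bound on the characteristic function of the innovations, the rate improves by an explicit power of $\log N$ and no more. Using the time order, in contrast, raises the exponent from $d$ to $\min(\beta d,1/2)$.

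The mechanism is as follows. The largest innovation in the window has size $N^{1/\alpha}$. It can displace about $(tN^{1/\alpha})^{1/\beta}$ later observations by $1/t$. Suppose that the noise hides all frequencies above $t$ in the empirical distribution. Then suitable coefficients make these displacements imitate a shift of the whole sample by $N^{-d}t^{1/\beta-1}$.

For independent Gaussian observations with some displaced means, such Fourier arguments and estimators based on the empirical characteristic function appear in Cai and Jin (2010) and Kotekal and Gao (2024). Lemma 5 and our cosine estimator follow their ideas. The additional difficulty in (1) is that the same coefficients act on all the other innovations, and this dependence could reveal them. Lemma 4 shows that it is invisible in the order statistics. Its proof uses an inequality of Han and Niles-Weed (2024) for permutation mixtures. Our iterated trimmed mean is a variant of the remedian of Rousseeuw and Bassett (1990).

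The letters $C$ and $c$ stand for positive constants that depend only on fixed parameters and may differ between formulas.

## 2 Order-blind estimators

From now on $\beta>1$ and $1<\alpha\beta<2$, so that $0<d<1/2$. The case $\alpha\le1$ is included. Fix $x_0\in(0,1)$ and an integer $M\ge1$. The *window* consists of the $N=N_n$ design points nearest to $x_0$, and we shift indices so that they are $x_1<\dots<x_N$. We assume that $N\to\infty$, that $2M$ divides $N$, and that $h=N/(2n)$ satisfies $h(\log n)^{1/\alpha}\to0$.

Cut the window into $M$ *bins* of $B=N/M$ consecutive points. An estimator is *order-blind* if it is a function of the order statistics of the $M$ bins. This includes all M-, L- and R-estimators of location computed from the window, even with a loss chosen from the order statistics. It also includes kernel-weighted local polynomial M-estimators in which the $x_i$ are rounded to the bin centres. It does not include the unrounded versions.

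Fix $L\ge1$ and consider the following conditions.

1. $m$ is twice differentiable, with $|m'|\le L$ and $|m''|\le L$.
2. $a_0=1$ and $|a_j|\le Lj^{-\beta}$ for $j\ge1$.
3. The $\xi_j$ are i.i.d. and symmetric, and $P(|\xi_0|>x)\le Lx^{-\alpha}$ for $x>0$.
4. The characteristic function $\psi$ of $\xi_0$ satisfies $\psi(t)\ge\exp\{-L(|t|^\alpha+|t|^\gamma)\}$ for all $t$.

For $\alpha\le\gamma<\infty$, let $\mathcal P_\gamma$ be the set of models (1) satisfying conditions 1–4. Let $\mathcal P_\infty$ be the set satisfying conditions 1–3. For large enough $L$, a symmetric $\alpha$-stable law satisfies condition 4 with $\gamma=\alpha$. An infinitely divisible law obeying condition 3 satisfies it with $\gamma=2$, after enlarging $L$. With $1/\infty=0$, put

$$t_N=(\log N)^{1/\gamma},\qquad r_N=h^2+N^{-d}(\log N)^{-(\beta-1)/(\beta\gamma)}.$$

**Theorem 1** *For every $M\ge1$ and $\alpha\le\gamma\le\infty$ there is a $c>0$ such that*

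$$\liminf_{n\to\infty}\ \inf_{\widehat m\ \text{order-blind}}\ \sup_{\mathcal P_\gamma}P\{|\widehat m-m(x_0)|\ge c\,r_N\}>0 .$$

Two M-estimators attain this bound. Choose $A\ge2$ so that $P(|\varepsilon_0|\le A-2)\ge1/2$ throughout $\mathcal P_\infty$, which is possible by Lemma 1. Let $\varphi(x)=\max\{-A,\min(x,A)\}$. Let $\widetilde m$ be Huber's estimator, the midpoint of the set of roots of $\sum_{i=1}^N\varphi(Y_i-a)=0$. For $\gamma<\infty$ and $t=c_0t_N$, let $\widehat m_{\cos}$ be a minimizer nearest to $\widetilde m$ of

$$a\longmapsto\sum_{i=1}^N\{1-\cos t(Y_i-a)\}.$$

Both estimators are order-blind for every $M$.

**Theorem 2** *Uniformly over $\mathcal P_\infty$, $\ \widetilde m-m(x_0)=O_p(h^2+N^{-d})$. If $\alpha\le\gamma<\infty$ and $c_0=c_0(\alpha,\beta,\gamma,L)>0$ is small enough, then $\widehat m_{\cos}-m(x_0)=O_p(r_N)$ uniformly over $\mathcal P_\gamma$.*

*Remark 1* Optimizing over $h$, the best order-blind rate is

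$$\big\{n^{d}(\log n)^{(\beta-1)/(\beta\gamma)}\big\}^{-2/(2+d)}.$$

For stable innovations, the cosine loss beats the stochastic error in Theorem 3 of Chan and Zhang (2009) by at least the factor $(\log N)^{(\beta-1)/(\alpha\beta)}$.

*Remark 2* Theorem 1 remains true if the models must also have $a_j\sim j^{-\beta}$ and a smooth innovation density in the domain of attraction of an $\alpha$-stable law. In the models used in the proof, add an independent stable variable of small scale to each innovation and put $a_j=j^{-\beta}$ for $j\ge j_0$. For fixed $N$ and large $j_0$, this adds an independent and arbitrarily small vector to the sample. The sample has a density outside an event of probability $O(1/N)$, so the change in total variation can be made $O(1/N)$.

The least favourable models depend on $N$. We do not prove Theorem 1 with the innovation law fixed to be stable.

We next define an estimator that uses the time order. Let $b$ be a multiple of 4. The *midmean* of $b$ numbers is the average of their middle $b/2$ order statistics. For an interval $I$ of $(2b)^k$ positive integers, define $T_I(X)$ recursively. If $I=\{i\}$, then $T_I(X)=X_i$. Otherwise, split $I$ into $2b$ equal intervals and take the midmean of $T_{I'}(X)$ over the $b$ central ones $I'$. Let

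$$m^*=T_I(X),\qquad X_i=\tfrac12\big(Y_{N/2+i}+Y_{N/2+1-i}\big),\qquad I=\{1,\dots,(2b)^k\},$$

where $k$ is the largest integer with $(2b)^k\le N/2$. Put $d^*=\min(\beta-1/\alpha,1/2)=\min(\beta d,1/2)$.

**Theorem 3** (i) *If $0<\nu<d^*$ and $b=b(\alpha,\nu)$ is large enough, then $m^*-m(x_0)=O_p(h^2+N^{-\nu})$ uniformly over $\mathcal P_\infty$.*

(ii) *For $\alpha\le\gamma\le\infty$ there is a $c>0$ such that, with the infimum taken over all functions of $Y_1,\dots,Y_N$,*

$$\liminf_{n\to\infty}\ \inf_{\widehat m}\ \sup_{\mathcal P_\gamma}P\{|\widehat m-m(x_0)|\ge cN^{-d^*}\}>0 .$$

*Remark 3* For $\alpha=1$ and $\beta=3/2$, the best order-blind rate over $\mathcal P_\infty$ is $n^{-2/7}$, whereas $m^*$ attains $n^{-\rho}$ for any $\rho<2/5$. The proof of (ii) needs only $\alpha\beta>1$. Hence the other two exponents of Chan and Zhang (2009) cannot be improved uniformly by any estimator based on the window. Neither lower bound covers estimators that also use observations outside the window.

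## 3 Auxiliary lemmas

**Lemma 1** *Assume condition 3, and let $|c_{ik}|\le c_k$ for $1\le i\le r$. Then $S=\max_{i\le r}|\sum_kc_{ik}\xi_k|$ satisfies*

$$P\{S>x\sqrt{\log2r}\}\le Cx^{-\alpha}\sum_kc_k^\alpha,\qquad x>0.$$

*Consequently, $ES^q\le C_q(\log 2r)^{q/2}(\sum_kc_k^\alpha)^{q/\alpha}$ for $0<q<\alpha$.*

*Proof* Given the $|\xi_k|$, the sums are Rademacher series. By Hoeffding's inequality, the conditional mean of $S^2$ is at most $C\log(2r)\sum c_k^2\xi_k^2$. The probability is therefore at most $C\sum_kE\min(1,c_k^2\xi_k^2/x^2)$, and condition 3 bounds each term by $C(c_k/x)^\alpha$. □

**Lemma 2** *Assume conditions 2 and 3, and let $g_i:\mathbf R\to\mathbf C$ satisfy $|g_i(x)-g_i(y)|\le\min(1,t|x-y|)$. Then*

$$E\Big|\frac1N\sum_{i=1}^N\{g_i(\varepsilon_i)-Eg_i(\varepsilon_i)\}\Big|\le Ct^{1/\beta}N^{-d}.$$

*The same holds if some of the $a_j$, $j\ge0$, are replaced by zero.*

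*Proof* Let $S=\sum g_i(\varepsilon_i)$. Since $\beta>1$, changing one innovation by $x$ changes $S$ by at most

$$\sum_{j\ge0}\min(1,t|a_jx|)\le C|tx|^{1/\beta}. \tag{2}$$

Form $S'$ by setting $\xi_k$ to zero whenever $k\le-N$ or $|\xi_k|>N^{1/\alpha}$. Since $1/\beta<\alpha$, Lemma 1 and condition 3 give, for $1\le i\le N$,

$$E\Big|\sum_{k\le-N}a_{i-k}\xi_k\Big|^{1/\beta}\le CN^{-d},\qquad E|\xi_0|^{1/\beta}I(|\xi_0|>N^{1/\alpha})\le CN^{-d}.$$

With (2) and $\min(1,u)\le u^{1/\beta}$, this yields $E|S-S'|\le Ct^{1/\beta}N^{1-d}$. Since $2/\beta>\alpha$, the Efron–Stein inequality and (2) give

$$\operatorname{Var}S'\le CNt^{2/\beta}E|\xi_0|^{2/\beta}I(|\xi_0|\le N^{1/\alpha})\le Ct^{2/\beta}N^{2-2d}.\qquad\square$$

For $0.9\le\sigma\le1$, let $F(y)$ be the $N(y,\sigma^2)$ density, regarded as an element of $L^2(e^{2x^2/3}\mathrm dx)$ with norm $\|\cdot\|$. Its derivatives in $y$ satisfy $\|F'(y)\|+\|F''(y)\|\le Ce^{Cy^2}$. Below, the $G_i$ are independent standard normal variables. The chi-square estimate in the next proof is due to Han and Niles-Weed (2024); we include the argument for completeness.

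**Lemma 3** *If $|y_i|,|y_i'|\le\omega$ for $1\le i\le r$, then the squared Hellinger distance between the laws of the order statistics of $(y_i+\sigma G_i)$ and of $(y_i'+\sigma G_i)$ is at most*

$$C\omega^4+\frac Cr\Big\|\sum_{i=1}^r\{F(y_i)-F(y_i')\}\Big\|^2 .$$

*Proof* We may assume that $\omega$ is small. Put $f=r^{-1}\sum F(y_i)$, $g_i=F(y_i)/f-1$ and $\Gamma_{ij}=\int g_ig_jf$. After a uniform random permutation $\pi$, the first sample has density $E_\pi\prod_i\{1+g_{\pi(i)}(x_i)\}$ with respect to $f^{\otimes r}$. Its chi-square divergence from $f^{\otimes r}$ therefore satisfies

$$1+\chi^2=E_\pi\prod_{i}(1+\Gamma_{i\pi(i)})=\sum_{l=0}^r\frac{(r-l)!}{r!}\sum_{|S|=|S'|=l}\operatorname{per}\Gamma_{S,S'},$$

where per denotes the permanent.

Let $Z$ be a circular complex Gaussian vector with covariance $\Gamma$. By Wick's formula, the inner sum equals $E|e_l(Z)|^2$, where $e_l$ is the elementary symmetric polynomial of degree $l$. Since $\sum g_i=0$, we have $\sum Z_i=0$. The term $l=1$ thus vanishes, and $|\prod(1+\zeta Z_i)|^2\le\exp(|\zeta|^2|Z|^2)$ for all $\zeta\in\mathbf C$. Cauchy's estimate gives $|e_l(Z)|^2\le(e|Z|^2/l)^l$. Minkowski's inequality gives $E|Z|^{2l}\le l!(\operatorname{tr}\Gamma)^l$. As $\binom rl\ge(r/l)^l$,

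$$\chi^2\le\sum_{l\ge2}(e\operatorname{tr}\Gamma/r)^l.$$

By convexity of the chi-square divergence, $\Gamma_{ii}\le e^{4\omega^2/\sigma^2}-1$. Hence $\chi^2\le C\omega^4$.

The same bound holds for the second sample and its average density $\widetilde f$. The squared Hellinger distance between $f^{\otimes r}$ and $\widetilde f^{\otimes r}$ is at most $r\int(f-\widetilde f)^2/f$. This is at most $Cr\|f-\widetilde f\|^2$, because $f(x)\ge ce^{-2x^2/3}$. The triangle inequality finishes the proof. □

The next lemma is the main step towards Theorem 1. It allows $N\sum_{j\ge1}a_j^2\to\infty$, in which case the dependence can be detected from the ordered sample.

**Lemma 4** *Let $\eta_k=G_k+W_k$, where the $W_k$ are i.i.d., independent of $(G_k)$, and have a fixed symmetric law with all moments finite. Fix $\tau>0$. Suppose that $a_0=1$,*

$$\sum_{j\ge1}|a_j|\le N^{-4\tau},\qquad \sum_{j\ge1}a_j^2\le N^{-1/2-\tau}, \tag{3}$$

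*and that all but at most $M$ of the numbers $\mu_1,\dots,\mu_N$ lie in $[-N^\tau,N^\tau]$. Then the total variation distance between the laws of the bin order statistics of*

$$\Big(\mu_i+\sum_{j\ge0}a_j\eta_{i-j}\Big)_{1\le i\le N}\quad\text{and}\quad(\mu_i+\eta_i)_{1\le i\le N}$$

*tends to zero, uniformly in $(a_j)$ and $(\mu_i)$.*

*Proof* Put

$$\omega=N^{-\tau},\qquad\kappa=N^{-4\tau},\qquad\theta=\sum_{j\ge1}a_j^2\le\kappa^2,\qquad u_i=\sum_{j\ge1}a_jW_{i-j}.$$

By (3), $N\theta^2\to0$. The inequalities of Khintchine and Minkowski give $E|u_i|^q\le C_q\theta^{q/2}$ for $q\ge2$. So with probability tending to one, $|W_i|\le N^\tau$ and $|u_i|\le\omega$ for $1\le i\le N$.

Partition $\mathbf R$ into intervals of length $\omega$, and keep those within distance $2N^\tau$ of some $\mu_i$. A *cell* $D$ is a pair consisting of a bin and a kept interval, and $y_D$ denotes the midpoint of the interval. There are $K\le CN^{2\tau}$ cells.

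We make two comparisons. In each, we condition on variables that determine two mean vectors $y,y'$ and an assignment of every index to a cell of its bin. Outside an event of vanishing probability, $|y_i-y_D|$ and $|y_i'-y_D|$ will be at most $2\omega$ for $i\in D$. The cells are conditionally independent, and the bin order statistics are a function of the cell order statistics. By Lemma 3, the conditional squared Hellinger distance is at most $CK\omega^4+CR$, where

$$R=\sum_{D:\,N_D>0}\frac1{N_D}\Big\|\sum_{i\in D}\{F(y_i-y_D)-F(y_i'-y_D)\}\Big\|^2$$

and $N_D$ is the number of indices in $D$. Total variation is convex and is bounded by the Hellinger distance, and $K\omega^4\to0$. It therefore suffices to show that $R\to0$ in probability in each comparison.

*Step 1: replacing $\sum_{j\ge0}a_jG_{i-j}$ by $G_i$.* The covariance matrix of this Gaussian moving average has its eigenvalues in $[(1-\kappa)^2,(1+\kappa)^2]$. Take $\sigma=1-\kappa$. The two Gaussian vectors can be represented as $\sigma G+v$ and $\sigma G+v'$, with $G,v,v',W$ independent. Here $v$ and $v'$ are centred Gaussian, their covariance matrices have norm at most $4\kappa$, and $Ev_i^2-Ev_i'^2=\theta$. With probability tending to one, all $|v_i|$ and $|v_i'|$ are at most $\omega$.

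Assign $i$ to the cell containing $\mu_i+W_i+u_i$, and let $y_i$ and $y_i'$ be this number plus $v_i$ and $v_i'$. Given $W$, the Gaussian Poincaré inequality shows that each of

$$\sum_{i\in D}F(y_i-y_D)\qquad\text{and}\qquad\sum_{i\in D}F(y_i'-y_D)$$

has mean squared distance at most $C\kappa N_D$ from its mean. Moreover, $v_i$ is distributed as $v_i'$ plus an independent $N(0,\theta)$ variable. By Taylor's formula, the two means differ by at most $CN_D\theta$ in norm. Thus $E(R\mid W)\le C(K\kappa+N\theta^2)\to0$.

*Step 2: removing $u_i$.* Now take $\sigma=1$, $y_i'=\mu_i+W_i$ and $y_i=y_i'+u_i$, and assign $i$ to the cell containing $y_i'$. Let $\chi_i^D=I(i\in D)F'(y_i'-y_D)$ and $S_D=\sum_iu_i\chi^D_i$. When all $|u_i|\le\omega$, Taylor's formula and the Cauchy–Schwarz inequality give

$$R\le2\sum_{D:\,N_D>0}N_D^{-1}\|S_D\|^2+C\sum_iu_i^4 .$$

The last sum has mean at most $CN\theta^2\to0$.

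Write $p_i=P(i\in D)$ and

$$S_D=\sum_iu_i(\chi_i^D-E\chi_i^D)+\sum_kW_k\sum_{j\ge1}a_jE\chi^D_{k+j}.$$

The terms of the first sum are orthogonal, because $\chi_i^D$ depends only on $W_i$ and $u_i$ only on earlier $W_k$. Its second moment is at most $C\theta\sum p_i$. By Young's convolution inequality, the second sum has second moment at most $C\kappa^2\sum p_i^2$. Hence

$$E\|S_D\|^2\le C\kappa^2EN_D .$$

With probability tending to one, every nonempty cell has $N_D\ge N^{-3\tau}EN_D$. Indeed, this is automatic if $EN_D\le N^{3\tau}$. For any other cell, Chebyshev's inequality bounds the failure probability by $4N^{-3\tau}$, and $KN^{-3\tau}\to0$. On this event, $\sum N_D^{-1}\|S_D\|^2$ is dominated by a variable with mean at most $CKN^{3\tau}\kappa^2\le CN^{-3\tau}$. □

**Lemma 5** *Let $t_0\ge1$ and $0<\delta\le1/t_0$. There are probability measures $\pi_+$ and $\pi_-$ whose characteristic functions agree on $[-t_0,t_0]$, such that a variable $z$ with law $\pi_\pm$ satisfies*

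$$P(z\ne\pm\delta)\le C\delta t_0,\qquad E|z\mp\delta|^q\le C_q\,\delta\,t_0^{1-q}\quad(q>0).$$

*Proof* Let $V$ be a real even Schwartz function whose Fourier transform $\widehat V$ equals 1 on $[-1,1]$. The function

$$\Lambda(x)=t_0V(t_0(x-\delta))-t_0V(t_0(x+\delta))$$

is odd, so its positive and negative parts $\Lambda^+$ and $\Lambda^-$ have the same integral $\lambda$. Let $(1+\lambda)\pi_\pm$ be the unit mass at $\pm\delta$ plus $\Lambda^\mp(x)\,\mathrm dx$. The difference of the characteristic functions is

$$2\mathrm i\,(1+\lambda)^{-1}\sin(\delta t)\{1-\widehat V(t/t_0)\},$$

which vanishes for $|t|\le t_0$. The mean value theorem gives $|\Lambda(x)|\le C_k\delta t_0^2(1+t_0|x|)^{-k}$ for every $k$, and both bounds follow. □

## 4 Proofs of main results

*Proof of Theorem 1.* It suffices to bound the error below by each of the two terms of $r_N$.

For the first term, take i.i.d. symmetric $\alpha$-stable errors of small scale and

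$$m_\pm(x)=\pm c_1h^2\cos\{2\pi n(x-x_0)/B\}.$$

Since $B/n=2h/M$, condition 1 holds for small $c_1$. Since $B$ is even, $m_+$ and $m_-$ take the same multiset of values on each bin. An order-blind estimator thus has the same law in both models. In one of them, its error is at least $c_1h^2$ with probability at least $1/2$.

The second term takes four steps.

*Step 1: the innovation law.* If $\gamma\le2$, let $W=0$ and $s=\sqrt{\log N}/t_N$. If $\gamma>2$, let $s=1$ and let $W$ have characteristic function $(k*k)(t)/(k*k)(0)$. Here $k(t)=\exp\{-(1+t^2)^{\gamma/2}\}$ for $\gamma<\infty$. For $\gamma=\infty$, $k$ is a smooth, even, nonnegative bump supported in $[-1/2,1/2]$. The density of $W$ is proportional to $\widehat k^2$, so $W$ is symmetric and has all moments. For $2<\gamma<\infty$, its characteristic function lies between $\exp\{-C(t^2+|t|^\gamma)\}$ and $C\exp(-|t/2|^\gamma)$.

Let $\eta_j=G_j+W_j$ as in Lemma 4, let $J=N^{1/\alpha}$, and put

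$$\xi_j=s\eta_j+J(U_j-U_j'), \tag{4}$$

where the $U_j$ and $U_j'$ are Poisson with mean $1/N$ and all variables are independent. If $\gamma<2$, we also replace each $s\eta_j$ by zero, independently with probability $N^{-2}$.

Since $E|U_0-U_0'|^\alpha\le E(U_0-U_0')^2=2/N$, we have $E|\xi_0|^\alpha\le C$. The jump term has characteristic function at least $e^{-4|t|^\alpha}$. For $2\le\gamma<\infty$, that of the first term is at least $\exp\{-C(|t|^\alpha+|t|^\gamma)\}$. For $\gamma<2$, it is at least

$$\max(N^{-2},e^{-s^2t^2/2})\ge\exp\{-2\log N\cdot\min(1,t^2/t_N^2)\}\ge e^{-2|t|^\gamma}.$$

So conditions 3 and 4 hold with some constant in place of $L$. Multiplying all observations by a small fixed number reduces this constant below $L$. This only affects $c$, so we ignore it.

*Step 2: two indistinguishable mixtures.* Let $\psi_0$ be the characteristic function of $s\eta_0$, without the replacement. For a large constant $C_1\ge M$ and $t_0=C_1t_N$, we have in all cases, for large $N$,

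$$\int_{|t|>t_0/M}|\psi_0|\le N^{-2M-1},\qquad\int|\psi_0|\le N.$$

Apply Lemma 5 with

$$\delta=c_2N^{-d}t_0^{1/\beta-1},$$

which has the order of the second term of $r_N$. Let $p_\pm$ be the density of $(z+s\eta_1,\dots,z+s\eta_M)$, where $z$ has law $\pi_\pm$ and is independent of the $\eta_l$.

The two characteristic functions agree at $(t_1,\dots,t_M)$ unless some $|t_l|>t_0/M$. Fourier inversion gives $\sup|p_+-p_-|\le CN^{-M-2}$. Both laws put mass $O(N^{-2})$ outside $[-N,N]^M$. Hence

$$\int|p_+-p_-|\le CN^{-2}. \tag{5}$$

*Step 3: the coefficients.* For each sign, let $m\equiv\pm\delta$ and draw $z_1,\dots,z_{B-1}$ independently from $\pi_\pm$. Let $a_1,\dots,a_{B-1}$ be the numbers $(z_i\mp\delta)/J$ in decreasing order of modulus. Put $a_0=1$ and $a_j=0$ for $j\ge B$.

Define $\tau>0$ by $5\tau=1/\alpha-1/(\alpha\beta)$. By Lemma 5, the expected number of nonzero coefficients is $o(N)$, and

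$$E\sum_{j\ge1}|a_j|^{1/\beta}\le Cc_2,\qquad E\sum_{j\ge1}|a_j|\le CN^{-5\tau},\qquad E\sum_{j\ge1}a_j^2\le CN^{-1/\alpha-5\tau}.$$

All moments of the $z_i$ are bounded. Let $\mathcal G$ be the event on which (3) holds and

$$\sum_{j\ge1}|a_j|^{1/\beta}\le1,\qquad a_j=0\ \text{ for } j\ge B/2,\qquad\max_i|z_i|\le sN^\tau.$$

By Markov's inequality, $P(\mathcal G)\ge0.9$ for small $c_2$ and large $N$. On $\mathcal G$, monotonicity gives $j|a_j|^{1/\beta}\le1$, so condition 2 holds.

*Step 4: one jump in each bin.* Let $\mathcal E$ be the following event concerning the indices $-N<j\le N$. No $s\eta_j$ is replaced by zero, and all $U_j'$ vanish. All $U_j$ vanish as well, except at exactly one index in the first half of each bin, where $U_j=1$. This event is independent of $(\eta_j)$ and $(z_i)$, and

$$P(\mathcal E)\to e^{-4}(2M)^{-M}>0 .$$

Fix $(z_i)$ in $\mathcal G$, and condition on $\mathcal E$ and on the positions of the jumps. Then

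$$Y_i=\mu_i+s\sum_{j\ge0}a_j\eta_{i-j}$$

with nonrandom $\mu_i$. The response to each jump ends inside its own bin. So in every bin the $\mu_i$ are a rearrangement of $J\pm\delta,z_1,\dots,z_{B-1}$. Apply Lemma 4 to $Y_i/s$. Up to a uniform $o(1)$ in total variation, the bin order statistics are those of the $M$ samples

$$J\pm\delta+s\eta_{0,l},\quad z_1+s\eta_{1,l},\ \dots,\ z_{B-1}+s\eta_{B-1,l},\qquad 1\le l\le M, \tag{6}$$

where the $\eta_{i,l}$ are independent copies of $\eta_0$.

Let $Q_\pm$ be the law of the array (6) when the $z_i$ are drawn from $\pi_\pm$ without restriction. For $i\ge1$, the vectors $(z_i+s\eta_{i,l})_{l\le M}$ are i.i.d. with density $p_\pm$. By (5), the total variation distance between $Q_+$ and $Q_-$ is at most $C/N+CM\delta/s\to0$.

Let $\widehat m$ be order-blind, so that it is a function of the array. Then $Q_+(\widehat m\le0)+Q_-(\widehat m>0)\ge1-o(1)$, and for one of the signs

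$$Q_\pm(|\widehat m\mp\delta|\ge\delta)\ge1/2-o(1).$$

The complement of $\mathcal G$ accounts for at most $0.1$ of this probability. For large $N$, there is consequently a nonrandom choice of $(z_i)$ in $\mathcal G$ for which model (1) satisfies

$$P\{|\widehat m-m(x_0)|\ge\delta\}\ge P(\mathcal E)/3 .\qquad\square$$

*Proof of Theorem 2.* Let $\bar x$ be the midpoint of the window and $\ell_i=m'(x_0)(x_i-\bar x)$. Then

$$\ell_{N+1-i}=-\ell_i,\qquad|\ell_i|\le Lh,\qquad|m(x_i)-m(x_0)-\ell_i|\le w:=C(h^2+1/N). \tag{7}$$

The function $\Phi(x)=E\varphi(\varepsilon_0+x)$ is odd and has slope at least $1/2$ on $[-2,2]$. For $0<u\le1$,

$$\frac1N\sum_i\varphi\{Y_i-m(x_0)+w+u\}\ge\frac1N\sum_i\varphi(\varepsilon_i+\ell_i+u).$$

For large $n$, the right side has mean $(2N)^{-1}\sum\{\Phi(\ell_i+u)-\Phi(\ell_i-u)\}\ge u/2$. By Lemma 2, it is positive with probability at least $1-CN^{-d}/u$. Arguing in the same way on the other side, we obtain

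$$P\{|\widetilde m-m(x_0)|>w+u\}\le CN^{-d}/u.$$

This proves the first assertion.

For the second, let $b_i=m(x_i)-m(x_0)$, $q=\lceil N^{1/2-d}\rceil$ and

$$\varepsilon_i^*=\sum_{j\ge q}a_j\xi_{i-j},\qquad\Pi=\prod_{j<q}\psi(a_jt),\qquad\Pi^*=\prod_{j\ge q}\psi(a_jt).$$

Conditions 2 and 4 give $\Pi^*\to1$ and $\Pi\ge\exp(-Ct^\gamma)$. For small $c_0$, the latter bound is at least $N^{-(1-2d)/4}$.

The bounded variable $e^{\mathrm it\varepsilon_i}-\Pi e^{\mathrm it\varepsilon_i^*}$ has mean zero given $\xi_k$, $k\le i-q$. These variables are thus uncorrelated at lags of $q$ or more, and

$$\frac1{N\Pi}\sum_ie^{\mathrm it(b_i+\varepsilon_i)}=\frac1N\sum_ie^{\mathrm it(b_i+\varepsilon_i^*)}+O_p\big(\Pi^{-1}\sqrt{q/N}\big).$$

The remainder is $O_p(N^{-d})$. By Lemma 2 and (7), the right side equals

$$\frac{\Pi^*}N\sum_i\cos(t\ell_i)+O(tw)+O_p(t^{1/\beta}N^{-d}).$$

The first term is real and tends to 1, since $th\to0$. The other two are $O_p(tr_N)$, and $tr_N\to0$. As $\Pi>0$, the principal argument $\vartheta$ of $\sum_ie^{\mathrm it\{Y_i-m(x_0)\}}$ is $O_p(tr_N)$.

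The minimizers of the cosine loss are $m(x_0)+(\vartheta+2\pi k)/t$, $k\in\mathbf Z$. Since $t\{\widetilde m-m(x_0)\}=o_p(1)$, the one nearest to $\widetilde m$ has $k=0$ with probability tending to one. All the bounds are uniform over $\mathcal P_\gamma$. □

*Proof of Theorem 3.* (i) The map $T_I$ is odd, monotone and translation equivariant. It is therefore 1-Lipschitz for the maximum norm over the coordinates it uses. Let $\bar\varepsilon_i=(\varepsilon_{N/2+i}+\varepsilon_{N/2+1-i})/2$. By (7),

$$|m^*-m(x_0)-T_I(\bar\varepsilon)|\le w .$$

Say that $\xi_{N/2+i}$ and $\xi_{N/2+1-i}$ *belong to* the index $i\ge1$. Let $Z_I$ be the value of $T_I(\bar\varepsilon)$ when all innovations not belonging to $I$ are set to zero. For disjoint intervals, these variables are independent and symmetric.

The coordinates used by $T_I$ are at distance at least $|I|/4$ from the complement of $I$. Lemma 1 therefore applies to the contribution of the innovations not belonging to $I$, with $\sum c_k^\alpha\le C|I|^{1-\alpha\beta}$. Put $q=\alpha/2<1$. Restoring any fixed set of these innovations changes $Z_I$ by a variable whose $q$th absolute moment is at most

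$$C(\log2|I|)^{q/2}|I|^{-q\beta d}\le C|I|^{-q\nu}. \tag{8}$$

Next, consider independent symmetric variables $Z_1,\dots,Z_b$. Let $\zeta$ be the $(b/4+1)$th largest of their absolute values, so that $\zeta^q\le(4/b)\sum|Z_l|^q$. Clipping the variables to $[-\zeta,\zeta]$ leaves the midmean unchanged. Given the absolute values, the midmean is an odd function of independent signs, and changing one sign changes it by at most $4\zeta/b$. By the Efron–Stein inequality, its conditional second moment is at most $4\zeta^2/b$. Hence

$$E|\text{midmean}|^q\le4(4/b)^{q/2}\max_lE|Z_l|^q. \tag{9}$$

Let $\rho_k$ be the supremum of $E|Z_I|^q$ over intervals of length $(2b)^k$. Then $\rho_0\le C$, and (8) and (9) give

$$\rho_{k+1}\le4(4/b)^{q/2}\rho_k+Cb(2b)^{-kq\nu}.$$

Since $\nu<1/2$, we have $4(4/b)^{q/2}(2b)^{q\nu}\le1/2$ for large $b$. The sequence $(2b)^{kq\nu}\rho_k$ is then bounded. The interval defining $m^*$ has length at least $N/(4b)$, so one more application of (8) yields $E|T_I(\bar\varepsilon)|^q\le CN^{-q\nu}$.

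(ii) A symmetric stable law has finite Fisher information for location. Le Cam's two-point argument, with i.i.d. stable errors and constant $m$, gives the lower bound $cN^{-1/2}$.

For the other bound, use the innovations (4), rescaled as before. Let $a_j=(3N)^{-\beta}$ for $N\le j\le3N$, and $a_j=0$ for all other $j\ge1$. Let $\mathcal E_\pm$ be the event that exactly one jump occurs in $(-3N,N]$, that it equals $\pm J$, and that it lies in $(-2N,-N]$. These two events have the same probability, which is bounded away from zero.

Such a jump shifts every observation in the window by $\pm\delta'$, where $\delta'=3^{-\beta}N^{-(\beta-1/\alpha)}$. So the law of $Y_1,\dots,Y_N$ under $m\equiv-\delta'$ given $\mathcal E_+$ equals its law under $m\equiv\delta'$ given $\mathcal E_-$. In one of the two models, any estimator has error at least $\delta'$ with probability at least $P(\mathcal E_+)/2$. □
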